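# On Learning the Social Optimum in Finite-Horizon Turn-Based Markov Games with Paid Incentives

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents that learn to reward one another out of their own payoffs are known to cooperate in a symmetric Prisoner's Dilemma when policies are learned fast enough. We prove a welfare theorem for this kind of learning in every finite-horizon turn-based Markov game, with any number of agents. Our model is tabular and values are evaluated exactly. Policies follow exponential weights with exploration and learning rate $\alpha$. Each agent adjusts its offers by a natural gradient step of size $\lambda/\alpha$, for a fixed $\lambda\in(0,1]$, on its own net return. From any initial policies and feasible offers, every sufficiently late iterate has welfare within $O(1/\alpha)$ of the global optimum. If $\alpha$ increases without bound, by at most one per round, welfare converges to the optimum and every agent asymptotically earns at least its maxmin value. For a variant that indexes offers to valuations, we give nearly matching bounds on the average loss. With simultaneous moves and random one-at-a-time revision, this variant attains approximate equilibria of the team game on average, and these need not be optimal.**

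***Index Terms*—Cooperation, Paid Incentives, Markov Games, Social Welfare, Multi-Agent Reinforcement Learning**

## I. Introduction

Independently trained agents often do badly as a group, because each ignores what its actions cost the others. Peer incentivization tries to repair this without a central planner. In "learning to incentivize others" (LIO) [1], an agent learns rewards for its peers by differentiating its own return through their learning step. Sun et al. [2] required these rewards to be paid from the giver's own payoff. For two identically initialized agents in the iterated Prisoner's Dilemma (PD), they found a threshold on the policy learning rate that decides whether cooperation is reached.

The question behind both papers is broader: *do selfish agents that learn to pay each other end up maximizing their total reward?* Yang et al. [1] observed near-optimal collective returns in several Markov games, but analyzed only the PD. Once incentives are paid, there are reasons for doubt. Every payer wants to pay less and would like the others to pay instead. Even fully rational players have equilibria in which nobody pays for a useful action (Example 2). Moreover, payments at later states change what earlier actions are worth, so each learner faces a moving target.

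We give a positive answer for turn-based games, using a natural gradient form of paid incentive learning. The mechanism is simple. A payer's gradient pushes up its offer for an action exactly when that action would leave it more than $1/\alpha$ above its current value. The acting agent favors actions that leave it better off. Payments cancel in the sum, so an action that raises welfare must leave somebody better off. Hence the system cannot rest far from the optimum. The main work is to show that it cannot keep making large excursions either.

For $n$ agents and horizon $H$, with exact values and the learning rates of Assumption 1, our contributions are as follows.

- **Stable cooperation.** In every turn-based game, all late iterates are $O(1/\alpha_t)$-optimal at every state. This needs no symmetry and no condition on the bounded rewards. Up to the same error, the offers become the truthful schedules of menu auction theory (Theorem 4).
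- **The cost of paying.** With indexed offers, exploration rate $\varepsilon$ and constant $\alpha$, the long-run average loss is at most $H(n-1+\log\frac1{1-\varepsilon})/\alpha$. It can be at least $H(n-1)/\alpha$ (Theorem 5 and Example 3).
- **Division of the gains.** For two agents, unique optimal actions and $\alpha_t\to\infty$, the returns converge to the subgame-perfect payoffs of the game with offers (Theorem 6).
- **Simultaneous moves.** The welfare guarantees carry over if moves are revealed in sequence (Corollary 7). Otherwise, indexed offers with random revision give an averaged equilibrium guarantee for the team game (Theorem 8).

Section II reviews earlier work. Section III contains the model and the proofs, Section IV gives exactly solvable examples, and Section V discusses limitations and open questions.

## II. Related Work

Rewards have been exchanged between learners through action markets [3], gifts [4] and auctions [5]. Hostallero et al. [6] let agents evaluate their peers by temporal-difference errors, a signal that resembles our gradient (5). Our starting points are [1] and [2]. From [1] we take differentiation through the recipient's update, and from [2] the conservation of reward and the cap on offers. Our updates are not identical to theirs, and Section III lists the differences.

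Economic theory has studied the equilibria of games with voluntary payments. Jackson and Wilkie [7] show that these can be inefficient. Bernheim and Whinston [8] show that when several principals pay one agent, equilibria in *truthful* schedules are efficient. Bergemann and Välimäki [9] develop a dynamic version. In these two works truthfulness is an equilibrium refinement, whereas here it results from learning. Dutta and Siconolfi [10] prove uniqueness and optimality of equilibrium in finite-horizon asynchronous games with transfers. The equilibrium in Theorem 6 is of their type, and our contribution there is that its payoffs are learned.

Kolumbus et al. [11] analyze equilibria of payment policies among no-regret learners, and leave aside the learning of those policies. Liu et al. [12] sustain stationary points of welfare in polymatrix games by internal transfers. They also give a decentralized dynamic with a prescribed payment protocol. Learning with a designated payer is treated for bandits in [13] and for Markov decision processes in [14], [15]. In our setting all agents both pay and receive, each follows the gradient of its own return, and the guarantee concerns the last iterate.

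We use three standard tools: the natural policy gradient step [16], exponential weights mixed with the uniform distribution together with its telescoping analysis [17], and the unfolding of joint actions into successive moves [18].

## III. Markov Games with Paid Incentives

**Definition 1.** *A turn-based Markov game has $n\ge2$ agents and a finite state set $\mathcal S$, divided into layers $1,\dots,H$. At a state $s$ one agent $j(s)$, the* mover, *picks an action from a set $\mathcal A_s$ of size at most $m$. Each agent $k$ receives $r^k(s,a)\in[0,1]$, and a state $s'$ of the next layer is drawn with probability $p(s'|s,a)$. Layer $H+1$ is terminal and has value zero.*

The agents other than the mover are the *payers* at $s$. Throughout, $j$ is the mover, $i$ is a payer and $k$ is any agent. We omit $s$ when it is fixed. We write $[x]_+=\max\{x,0\}$, and $\Gamma_{[b,c]}$ is the projection onto $[b,c]$.

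In round $t$ the mover has a policy $\theta_t$. Payer $i$ offers to pay the mover $\eta^i_t(a)\ge0$ if $a$ is chosen. Each round processes the layers from last to first. Given the values $V_t^k$ of the next layer, agent $k$'s *valuation* of $a$ is

$$q_t^k(a)=r^k(s,a)+\sum_{s'}p(s'|s,a)V_t^k(s'). \tag{1}$$

Including the offers at $s$ gives the net action values

$$Q_t^i=q_t^i-\eta_t^i,\qquad Q_t^j=q_t^j+\sum_{i\ne j}\eta_t^i. \tag{2}$$

The mover mixes in exploration at rate $\varepsilon$ and takes a natural policy gradient step:

$$\rho_t=(1-\varepsilon)\theta_{t-1}+\frac{\varepsilon}{|\mathcal A_s|},\qquad \theta_t(a)\propto\rho_t(a)\,e^{\alpha_tQ_t^j(a)}. \tag{3}$$

The value at $s$ is then

$$V_t^k=\langle\theta_t,Q_t^k\rangle. \tag{4}$$

This is agent $k$'s exact expected return from $s$, net of all payments, under the policies and offers of round $t$.

An offer costs its payer money and also changes the step (3). Since $\partial\theta_t(b)/\partial\eta^i_t(a)=\alpha_t\theta_t(b)(\mathbf 1_{a=b}-\theta_t(a))$, the two effects add up to

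$$\frac{\partial V_t^i}{\partial\eta_t^i(a)}=\theta_t(a)\,g_t^i(a),\qquad g_t^i(a):=\alpha_t\big(Q_t^i(a)-V_t^i\big)-1. \tag{5}$$

We call $g_t^i$ the natural gradient. It is the direction of steepest ascent when a change $v$ of the offers is measured by $\sum_a\theta_t(a)v(a)^2$, the mean squared change in the payment. The *plain* rule is projected ascent:

$$\eta_{t+1}^i(a)=\Gamma_{[0,\;q_{t+1}^i(a)-\min q_{t+1}^i]}\big(\eta_t^i(a)+\beta_tg_t^i(a)\big). \tag{6}$$

The cap is the most that the action can be worth to the payer. The *indexed* rule takes the same step, but lets each offer follow the payer's valuation and has no cap:

$$\eta_{t+1}^i(a)=\big[\eta_t^i(a)+\beta_tg_t^i(a)+q_{t+1}^i(a)-q_t^i(a)\big]_+. \tag{7}$$

**Definition 2.** Learning with paid incentives *is Algorithm 1, run with either rule. The initial policies $\theta_0$ are arbitrary, as are the first offers, subject to $0\le\eta_1^i\le q_1^i-\min q_1^i$.*

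```
Algorithm 1  Learning with paid incentives
for t = 1, 2, ... do
    for each state s, from layer H down to layer 1, do
        every agent computes its valuations by (1)
        if t > 1, every payer updates its offers by (6) or (7)
        the mover updates its policy by (2) and (3)
        every agent computes its value by (4)
        every payer stores its gradient (5)
    end for
end for
```

No agent needs to know another agent's rewards. The model differs from [2] in three ways. The policy step is multiplicative. The incentive step is a natural gradient through the policy update that is actually applied. Finally, an offer at $s$ is judged by the payer's return from $s$ onward. Our $\alpha_t$ plays the role of $\alpha/(1-\gamma)$ in [2].

**Assumption 1.** *There are constants $\varepsilon\in(0,1)$ and $\lambda\in(0,1]$, and for all $t$ we have $0<\alpha_t\le\alpha_{t+1}\le\alpha_t+1$ and $\beta_t=\lambda/\alpha_t$.*

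This assumption is in force from now on. It allows constant rates as well as $\alpha_t=t$, and it implies $\sum_t\beta_t=\infty$. Put $\Lambda=\log(m/\varepsilon)$.

Because payments cancel, $W_t(s)=\sum_kV_t^k(s)$ is the expected total reward, or *welfare*, of $\theta_t$. Let $W^*(s)$ be the largest welfare of any joint policy, and let $L_t=W^*-W_t\ge0$ be the *loss*. The gap of an action is

$$\Delta(a)=W^*(s)-\sum_kr^k(s,a)-\sum_{s'}p(s'|s,a)W^*(s')\ge0 .$$

At each state, fix an action $a^*$ with $\Delta(a^*)=0$.

**One payer.** Fix a state and a payer, and drop the index $i$. Let

$$\tilde Q_t=Q_t-\beta_tg_t=(1-\lambda)Q_t+\lambda V_t+\beta_t.$$

The two rules can be rewritten as

$$Q_{t+1}(a)=\begin{cases}\Gamma_{[\min q_{t+1},\,q_{t+1}(a)]}\big(\tilde Q_t(a)+q_{t+1}(a)-q_t(a)\big)&\text{(plain)},\\[2pt] \min\{q_{t+1}(a),\tilde Q_t(a)\}&\text{(indexed)}.\end{cases} \tag{8}$$

By induction over rounds and, within a round, over layers, all $q_t^k$, $Q_t^k$ and $V_t^k$ are nonnegative. Their sums over $k$ are expected total rewards, so each of them lies in $[0,nH]$.

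Define

$$M_t=\max_aQ_t(a),\qquad f_t=M_t-Q_t,\qquad \ell_t=\langle\theta_t,f_t\rangle=M_t-V_t.$$

Thus $f_t(a)$ is the payer's *shortfall* when $a$ is chosen instead of its favorite action. Also put $z_t(a)=\min\{\eta_t(a),f_t(a)\}$ and $\delta_t=\max_a|q_{t+1}(a)-q_t(a)|$.

**Lemma 1.** *Under either rule, for every action $a$:*

1. $f_{t+1}(a)\le(1-\lambda\theta_t(a))f_t(a)+\beta_t+2\delta_t$;
2. $|V_{t+1}-V_t|\le\ell_t+\ell_{t+1}+\beta_t+\delta_t$;
3. $z_{t+1}(a)\le(1-\lambda)z_t(a)+\ell_t+\beta_t+2\delta_t$.

*Proof.* Let $\tilde M_t=\max\tilde Q_t=M_t-\lambda\ell_t+\beta_t$. From (8),

$$Q_{t+1}(a)\ge\min\{q_t(a),\tilde Q_t(a)\}-\delta_t. \tag{9}$$

Also by (8), one of two cases holds. In the first, $M_{t+1}\le\tilde M_t+\delta_t$. In the second, the rule is plain and every entry of $Q_{t+1}$ equals $\min q_{t+1}$. The plain rule keeps $\min q_t\le M_t$, so in both cases

$$M_{t+1}\le M_t+\beta_t+\delta_t. \tag{10}$$

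*Claim 1.* In the second case $f_{t+1}=0$. In the first case, (9) and $q_t\ge Q_t$ give

$$f_{t+1}(a)\le\max\{f_t(a)-\lambda\ell_t+\beta_t,\ (1-\lambda)f_t(a)\}+2\delta_t .$$

Now use $\ell_t\ge\theta_t(a)f_t(a)$ and $\theta_t(a)\le1$.

*Claim 2.* Applying (9) to a maximizer of $Q_t$ gives $M_{t+1}\ge V_t-\delta_t$. Combine this with (10) and $V_t=M_t-\ell_t$.

*Claim 3.* We have $z_t(a)=\min\{q_t(a),M_t\}-Q_t(a)$. By (10), the minimum grows by at most $\beta_t+\delta_t$ in one round. Further, $q_t\ge Q_t+\lambda z_t$ and $\tilde Q_t\ge Q_t+\lambda z_t-\ell_t$. Hence (9) gives $Q_{t+1}\ge Q_t+\lambda z_t-\ell_t-\delta_t$, and the claim follows by subtraction. □

**The mover.** Let $\xi_t(a)=\sum_{s'}p(s'|s,a)L_t(s')\ge0$. Summing (2) over all agents gives the conservation identity

$$\sum_kQ_t^k(a)=W^*(s)-\Delta(a)-\xi_t(a). \tag{11}$$

**Lemma 2.** *For every action $a$,*

$$\alpha_t\big(Q_t^j(a)-V_t^j\big)\le\log\frac{\theta_t(a)}{\rho_t(a)}\le\Lambda .$$

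*Moreover,*

$$L_t(s)\le\xi_t(a^*)+\big(Q_t^j(a^*)-V_t^j\big)+\sum_{i\ne j}\ell_t^i .$$

*Proof.* By (3),

$$\alpha_t\big(Q_t^j(a)-V_t^j\big)=\log\frac{\theta_t(a)}{\rho_t(a)}-\mathrm{KL}(\theta_t\|\rho_t).$$

The divergence is nonnegative and $\rho_t\ge\varepsilon/m$, which proves the first statement. By (11), $L_t(s)=\xi_t(a^*)+\sum_k(Q_t^k(a^*)-V_t^k)$. The term of payer $i$ is at most $\ell_t^i$. □

It remains to bound the expected shortfalls in every late round. By (11), the mover is drawn to an inefficient action only if the payers' shortfall on it is large. By Lemma 1, a large shortfall shrinks as soon as the action has noticeable probability. The next lemma shows that this feedback acts before the action becomes likely.

**Lemma 3.** *Let $\nu\in(0,1]$ and $d>0$. Let $F_t,G_t$ be nonnegative functions on a set of at most $m$ actions. Suppose $G_t$ is nondecreasing in $t$ and $G_t(a^*)=0$ for a fixed action $a^*$. Suppose that for all large $t$, the probability vectors $\theta_t$ satisfy*

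$$\theta_t(a)\propto\omega_t(a)e^{F_t(a)-G_t(a)}\quad\text{with }\omega_t(a)\in[\nu,1],$$

$$F_{t+1}(a)\le(1-\lambda\theta_t(a))F_t(a)+d .$$

*Then $\langle\theta_t,F_t\rangle\le c$ for all large $t$, where $c$ depends only on $m,\lambda,\nu,d$.*

*Proof.* Let $y_t=F_t-G_t$ and $Y_t=\max y_t$, so that $Y_t\ge y_t(a^*)\ge0$. The normalizing sum lies between $\nu e^{Y_t}$ and $me^{Y_t}$. Therefore

$$\frac{\nu}{m}e^{y_t(a)-Y_t}\le\theta_t(a)\le\frac1\nu e^{y_t(a)}. \tag{12}$$

In one round, $F_t(a)$ and $y_t(a)$ rise by at most $d$. Both fall by at least $1$ if $\theta_t(a)F_t(a)\ge b:=(d+1)/\lambda$.

*a) Step 1: bounding $Y_t$.* Put $Y'=d+1+bme^{d+1}/\nu$, and suppose $Y_t\ge Y'$. An action with $y_t(a)\ge Y_t-d-1$ satisfies

$$F_t(a)\ge y_t(a)\ge\frac{bme^{d+1}}{\nu},\qquad\theta_t(a)\ge\frac{\nu e^{-d-1}}{m}.$$

So its $y$-value falls by at least $1$. Every other action ends below $Y_t-1$. Thus $Y_{t+1}\le Y_t-1$.

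If instead $Y_t<Y'$, then $Y_{t+1}\le\bar Y:=Y'+d$. Hence $Y_t\le\bar Y$ from some round on.

*b) Step 2: bounding each action's contribution.* From that round on, consider $\phi_t(a)=F_t(a)e^{y_t(a)}$, and put $\Phi'=bme^{\bar Y}/\nu$. If $\phi_t(a)\ge\Phi'$, then (12) gives $\theta_t(a)F_t(a)\ge b$, so $\phi_{t+1}(a)\le\phi_t(a)/e$. Otherwise

$$\phi_{t+1}(a)\le(F_t(a)+d)\,e^{y_t(a)+d}\le e^d\big(\Phi'+de^{\bar Y}\big)=:\bar\Phi .$$

Hence eventually $\phi_t(a)\le\bar\Phi$ for all $a$. By (12), $\langle\theta_t,F_t\rangle\le m\bar\Phi/\nu$. □

We can now prove the main result. Let $\underline V^k(s)$ be agent $k$'s *maxmin value* in the game without payments. It is computed by backward induction, maximizing $k$'s return at its own states and minimizing it at all others.

**Theorem 4.** *There is a constant $K$, depending only on $n,m,H,\varepsilon,\lambda$, with the following property. Run Algorithm 1 under Assumption 1 in any turn-based Markov game, with either rule and any initialization allowed by Definition 2. Then for all sufficiently large $t$, at every state $s$:*

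1. *(Efficiency)* $\;W_t(s)\ge W^*(s)-K/\alpha_t$.
2. *(Truthful offers)* $\;\big|\eta_t^i(a)-[q_t^i(a)-V_t^i]_+\big|\le K/\alpha_t$ *for every payer $i$ and action $a$.*

*Moreover, with $\alpha_\infty=\lim_t\alpha_t\in(0,\infty]$:*

3. *(Individual rationality)* $\;\liminf_tV_t^k(s)\ge\underline V^k(s)-H\Lambda/\alpha_\infty$ *for all $k$ and $s$.*

*In particular, if $\alpha_t\to\infty$, welfare converges to the global optimum.*

*Proof.* *a) Efficiency.* We show by backward induction that each layer has a constant $\kappa$, depending only on $n,m,H,\varepsilon,\lambda$, such that

$$L_t(s)\le\frac\kappa{\alpha_t},\qquad|V_{t+1}^k(s)-V_t^k(s)|\le\frac\kappa{\alpha_t} \tag{13}$$

for all its states, all $k$ and all large $t$. The second inequality does not say that values converge. It says that they move slowly enough for the preceding layer to track them.

The terminal layer has $\kappa=0$. Suppose (13) holds for the layer after $s$. For large $t$, both $\xi_t(a)$ and each payer's $\delta_t$ are then at most $\kappa/\alpha_t$. Set

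$$F_t=\alpha_t\sum_{i\ne j}f_t^i,\qquad G_t=\alpha_t\Delta,\qquad\omega_t=\rho_te^{-\alpha_t\xi_t}.$$

By (11), $\alpha_tQ_t^j(a)$ equals $F_t(a)-G_t(a)-\alpha_t\xi_t(a)$ plus a term independent of $a$. So $\theta_t$ has the form required in Lemma 3, with $\nu=\varepsilon e^{-\kappa}/m$. The required recursion for $F_t$ holds with $d=n(1+2\kappa+nH)$. This follows from Lemma 1(1), together with $\alpha_{t+1}\le\alpha_t+1$ and $f^i_{t+1}\le nH$. Lemma 3 now gives

$$\sum_{i\ne j}\ell_t^i\le\frac c{\alpha_t}\quad\text{for all large }t. \tag{14}$$

By Lemma 2, $L_t(s)\le(\kappa+\Lambda+c)/\alpha_t$. Since losses are nonnegative and $\alpha_t$ is nondecreasing, the same quantity bounds $|W_{t+1}(s)-W_t(s)|$. By Lemma 1(2), each payer's value changes by at most $(2c+1+\kappa)/\alpha_t$. The mover's value is $W_t(s)$ minus the payers' values. So (13) holds at $s$ with the constant $n(2c+1+\kappa+\Lambda)$. There are finitely many states, so the induction is complete.

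*b) Truthful offers.* For a fixed payer and large $t$, Lemma 1(3), (13) and (14) give

$$\alpha_{t+1}z_{t+1}(a)\le(1-\lambda)\,\alpha_tz_t(a)+c',\qquad c'=c+1+2\kappa+nH.$$

Hence eventually $\alpha_tz_t(a)\le1+c'/\lambda$. The claim follows from $\eta_t=[q_t-M_t]_++z_t$ and $0\le M_t-V_t\le c/\alpha_t$.

*c) Individual rationality.* For the mover, Lemma 2 and $Q_t^j\ge q_t^j$ give $V_t^j\ge\max q_t^j-\Lambda/\alpha_t$. For a payer, the plain rule gives $V_t^i\ge\min q_t^i$. The indexed rule gives

$$\min Q_{t+1}^i\ge\min\{\min q_{t+1}^i,\ \min Q_t^i+\beta_t\}.$$

Since $\sum_t\beta_t=\infty$, this implies $\liminf_tV_t^i\ge\liminf_t\min q_t^i$. Backward induction proves the claim, with an error of at most $\Lambda/\alpha_\infty$ per layer. □

**The size of the loss.** The constant $K$ does not depend on the rewards, the transitions or the number of states. However, the proof makes it an iterated exponential in $H$. For indexed offers, the loss over any window of rounds has a small explicit bound.

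**Theorem 5.** *Use the indexed rule under Assumption 1 in a turn-based Markov game, and let $\bar\varepsilon=\log\frac1{1-\varepsilon}$. For every state $s$ and all $1\le t_0\le t_1$,*

$$\sum_{t=t_0}^{t_1}L_t(s)\le H\left[(n-1+\bar\varepsilon)\sum_{t=t_0}^{t_1}\frac1{\alpha_t}+\frac{\Lambda}{\alpha_{t_0}}+\frac{n^2H}{\lambda}\right].$$

*Proof.* All sums run over the window. By (8), each payer satisfies $M_{t+1}\le M_t-\lambda\ell_t+\lambda/\alpha_t$. Therefore

$$\sum_t\ell_t\le\sum_t\frac1{\alpha_t}+\frac{M_{t_0}-M_{t_1+1}}{\lambda}, \tag{15}$$

and the last term is at most $nH/\lambda$.

For the mover, put $w_t=-\log\rho_t(a^*)\in[0,\Lambda]$. Lemma 2 and $\rho_{t+1}\ge(1-\varepsilon)\theta_t$ give

$$Q_t^j(a^*)-V_t^j\le\frac{w_t-w_{t+1}+\bar\varepsilon}{\alpha_t}\le\frac{w_t}{\alpha_t}-\frac{w_{t+1}}{\alpha_{t+1}}+\frac{\bar\varepsilon}{\alpha_t}.$$

Now sum the second inequality of Lemma 2 over the window. It shows that $\sum_tL_t(s)$ exceeds $\sum_{s'}p(s'|s,a^*)\sum_tL_t(s')$ by at most the bracket in the theorem. Iterating over at most $H$ layers finishes the proof. □

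For constant $\alpha$, every window of $N$ rounds thus has average loss at most $H(n-1+\bar\varepsilon)/\alpha+O(1/N)$. For $\alpha_t=t$, the total loss of the first $N$ rounds is $O(\log N)$.

**Who receives the gains.** One might suspect that efficiency comes from payers giving away too much. For two agents we can rule this out in the limit. Define, backward from $U=0$ on the terminal layer,

$$u^k(a)=r^k(s,a)+\sum_{s'}p(s'|s,a)U^k(s'),$$

$$U^j(s)=\max_au^j(a),\qquad U^i(s)=W^*(s)-U^j(s).$$

These are the subgame-perfect payoffs when, at each state, a rational payer posts offers and a rational mover then acts (compare [10]). Indeed, given the continuation payoffs, the mover can secure $U^j$. The payer can secure almost $U^i$ by offering slightly more than $U^j-u^j(a^*)$ for $a^*$ alone. Together they cannot exceed $W^*$.

**Theorem 6.** *In the setting of Theorem 4, let $n=2$ and $\alpha_t\to\infty$. Suppose every state has exactly one action with gap zero. Then $V_t^k(s)\to U^k(s)$ for both agents and all states.*

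*Proof.* By backward induction, assume $q_t^k\to u^k$ at $s$. By (11) and Theorem 4, $\langle\theta_t,\Delta\rangle\le L_t(s)\to0$. Hence $\theta_t(a^*)\to1$ and $V_t^i+V_t^j\to W^*$. Lemma 2 gives $\liminf V_t^j\ge U^j$, so it suffices to show $\limsup V_t^j\le U^j$.

Since $u^i+u^j=W^*-\Delta$, Theorem 4(2) yields

$$Q_t^j(a)=\max\{u^j(a),\,V_t^j-\Delta(a)\}+o(1). \tag{16}$$

Let $x_t=u^j(a^*)+\eta^i_t(a^*)$ for the plain rule, and $x_t=W^*-Q_t^i(a^*)$ for the indexed rule. In both cases $x_t$, $V_t^j$ and $Q_t^j(a^*)$ differ by $o(1)$. By (13), $x_{t+1}-x_t\to0$.

Fix $\zeta>0$ smaller than every positive gap at $s$. Suppose $t$ is large and $x_t\ge U^j+\zeta$. By (16), every $a\ne a^*$ has $Q_t^j(a)\le Q_t^j(a^*)-\zeta/2$. Hence $\theta_t(a)\le(m/\varepsilon)e^{-\alpha_t\zeta/2}$, and

$$g_t^i(a^*)\le2H\alpha_t\big(1-\theta_t(a^*)\big)-1\le-\tfrac12 .$$

Also $\eta^i_t(a^*)\ge\zeta-o(1)$, while $\beta_tg_t^i(a^*)\to0$ and $\delta_t\to0$. So the truncation at zero is inactive, and $x_{t+1}\le x_t-\beta_t/2$.

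Because $\sum_t\beta_t=\infty$, the sequence $x_t$ is below $U^j+\zeta$ infinitely often. For large $t$ it decreases while above that level, and its increments vanish. Hence $\limsup x_t\le U^j+\zeta$. Let $\zeta\to0$. □

**Simultaneous moves.** A *simultaneous-move Markov game* is as in Definition 1, except that every agent picks one of at most $m$ actions at each state. Rewards and transitions depend on the joint action. Its *unfolding* lets the agents make their choices publicly and irrevocably in a fixed order.

**Corollary 7.** *Theorems 4 and 5 apply to the unfolding of every simultaneous-move Markov game, with $nH$ in place of $H$. At the original states, $W^*$ is the optimal welfare of the original game.*

*Proof.* Take as states the pairs consisting of an original state and the choices made there so far. The last choice triggers the reward and the transition. This is a turn-based game with $nH$ layers. Maximizing over a joint action is the same as maximizing over its coordinates in turn. □

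If moves must stay simultaneous, we use *random revision*. Each agent holds offers for each other agent at every state, conditional on that agent's own action. In each round, one agent $j$ is drawn uniformly and independently of the past. One sweep of Algorithm 1 is run with $j$ as the mover everywhere and with (1) averaged over the others' actions. All other policies and offers stay fixed. The "previous round" in (3) and (7) is $j$'s previous revision. Offers to $j$ are zero up to and including its first revision.

In (1), the continuation value is now the full net return $\hat V^k$. This is $V^k$ plus the expected net transfers attached to the actions of agents other than $j$ at that state. Those transfers sum to zero over $k$ and do not depend on the offers to $j$. So (5) is also the derivative of $\hat V^i$, and $\sum_k\hat V^k=\sum_kV^k$.

Let $J(\theta)$ be the welfare from a fixed initial state, and define

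$$\mathrm{gap}(\theta)=\sum_k\Big(\max_{\sigma}J(\sigma,\theta^{-k})-J(\theta)\Big),$$

where $\sigma$ ranges over agent $k$'s policies. The gap vanishes exactly at the Nash equilibria of the *team game*, in which every agent receives the total reward.

**Theorem 8.** *In any simultaneous-move Markov game, use random revision with the indexed rule, Assumption 1 and a constant rate $\alpha$. From any initial policies,*

$$\limsup_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\mathbb E\,\mathrm{gap}(\theta_t)\le\frac{n\big(H\Lambda+(n-1)|\mathcal S|\big)}{\alpha}.$$

*Proof.* First we bound all quantities, uniformly over rounds and draws. Suppose the values $\hat V^k$ of the next layer are bounded, so that $|q^k|\le B$ in the current layer for some constant $B$. Then (8) keeps each payer's $Q^i$ in $[-B,B]$. All offers in the current layer are therefore at most $2B$, and its values $\hat V^k$ are bounded as well. Backward induction covers all layers.

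Apply (15) along the revisions of each agent $j$, and sum over $j$. With $j_t$ the agent drawn in round $t$,

$$\sum_{t=1}^N\sum_s\sum_{i\ne j_t}\ell_t^i(s)\le\frac{N(n-1)|\mathcal S|}{\alpha}+O(1).$$

With the other policies fixed, $j_t$ is the only mover of a Markov decision process. Identity (11) and Lemma 2 hold for this process. Iterating Lemma 2 over the layers gives

$$\max_\sigma J(\sigma,\theta_{t-1}^{-j_t})-J(\theta_t)\le\frac{H\Lambda}\alpha+\sum_s\sum_{i\ne j_t}\ell_t^i(s).$$

Add $J(\theta_t)-J(\theta_{t-1})$ to both sides. The left side then has conditional expectation $\mathrm{gap}(\theta_{t-1})/n$. When we sum over $t$, the added terms on the right telescope to at most $nH$. Take expectations and divide by $N$. □

## IV. Worked Examples

**Example 1: the Prisoner's Dilemma.** Take any payoffs with $T>R>P>S$ and $2R>T+S$, rescaled affinely to $[0,1]$. Let agent 1 move first, and let $\alpha_t=t$. By Theorem 4, the probability of mutual cooperation tends to one from every initialization.

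If $T+S\ne2P$, Theorem 6 also applies. Agent 1's return tends to $\max\{2R-T,\ P,\ T+S-P\}$, and agent 2 receives the rest of $2R$. For the payoffs $(T,R,P,S)=(0,-1,-2,-3)$ used in [2], both returns tend to $-1$ in the original units. Along the cooperative path each offer tends to $1$, which is exactly the cost of cooperating.

**Example 2: escaping a bad equilibrium.** There is one state, with a mover and two payers. Action $\mathsf D$ gives the mover $1$ and the payers $0$. Action $\mathsf C$ gives the mover $0$ and each payer $2/3$. Among rational players, zero offers followed by $\mathsf D$ is a subgame-perfect outcome, since neither payer can profitably buy $\mathsf C$ alone. By Theorem 4, learners with $\alpha_t\to\infty$ always converge to $\mathsf C$.

For the remaining examples, define on $(0,\frac12]$

$$\psi(x)=\operatorname{logit}\big((1-\varepsilon)x+\varepsilon/2\big)-\operatorname{logit}(x).$$

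This function is continuous, with $0\le\psi(x)\le\log\frac{1-x}x$ and $\psi(x)\to\infty$ as $x\to0$. With two actions, a probability $x$ is stationary under (3) exactly when the other action leads in $Q^j$ by $\psi(x)/\alpha$.

**Example 3: the loss is of order $1/\alpha$.** Take a chain of $H$ states with the same mover and a constant rate $\alpha\ge4$. At each state, $\mathsf D$ gives the mover $1/2$ and the payers $0$. Action $\mathsf C$ gives the mover $0$ and each payer $1$. The gap of $\mathsf D$ is $\Delta=n-3/2$.

Since $\alpha\Delta\ge2(n-1)$, the intermediate value theorem gives $x\in(0,\frac12]$ with

$$\frac{n-1}{x}+\psi(x)=\alpha\Delta .$$

In particular $x\ge(n-1)/(\alpha\Delta)>1/\alpha$. At each state, let $\theta(\mathsf D)=x$, $\eta^i(\mathsf C)=1-1/(\alpha x)$ and $\eta^i(\mathsf D)=0$. Then

$$g^i(\mathsf C)=0,\qquad g^i(\mathsf D)<0,\qquad Q^j(\mathsf C)-Q^j(\mathsf D)=\psi(x)/\alpha.$$

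So this is a rest point of both rules, and its loss is $Hx\Delta\ge H(n-1)/\alpha$. The order in Theorem 4 is therefore optimal, and the leading constant in Theorem 5 is optimal up to the term $\bar\varepsilon$.

In [2], full cooperation is reached at a finite learning rate. There the derivative is taken through the policy step before projection, so a payer still sees a benefit in paying an opponent who already cooperates surely. With the exact derivative that benefit disappears, and occasional defection is what keeps the payments in place.

**Example 4: simultaneous moves can prevent optimality.** Two agents each receive $1$ at $\mathsf{CC}$, $1/2$ at $\mathsf{DD}$, and $0$ otherwise. For $\alpha\ge7$ we have $\psi(1/6)\le\log5<\alpha/4$, so some $x\le1/6$ solves $\psi(x)=\alpha(1-3x)/2$.

Let both agents play $\mathsf C$ with probability $x$ and offer nothing. The policies are stationary, $g(\mathsf C)<0$, and $g(\mathsf D)=x\psi(x)-1<0$. This is a rest point of random revision with welfare at most $1$, while the optimum is $2$. So Theorem 8 cannot be strengthened to global optimality.

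## V. Summary and Further Work

We have shown that a natural gradient form of paid incentive learning brings selfish agents to within $O(1/\alpha_t)$ of the social optimum in every finite-horizon turn-based Markov game, and keeps them there. The requirement of [2] that incentives be paid drives the proof. Through identity (11), it splits any loss of welfare into gains that individual agents can see and pursue. At a constant rate with indexed offers, the remaining long-run average loss is at most about $1/\alpha$ per payer and move.

**Further Work.** Our results assume tabular policies, exact values, a finite horizon, backward sweeps and offers that are honored. Sampled returns and function approximation are not covered. The payers look one learning step ahead, and we make no claim about agents who manipulate the entire learning process. It is open whether the last-iterate constant in Theorem 4 can be made polynomial. For three or more agents and $\alpha_t\to\infty$, we have proved that welfare converges, but not that its division does.
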